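# Optimal control problems with only nonmeasurable adjoint vectors

Claude

*Autonomous unpublished manuscript*

***Abstract*— Sussmann's maximum principle for systems of flows yields adjoint vectors that may be discontinuous and unbounded. We show that it cannot be improved so as to make them measurable. Our examples have free endpoints, convex cost functions of class $C^1$, and delayed controls that enter linearly. The drift is smooth off the optimal trajectory, and its modulus of continuity is as close to Lipschitz as one wishes. Adjoint vectors exist, but none is Lebesgue measurable, whichever generalized differential of the reference flow is used. For problems of this form that have a Borel generalized differential, we determine exactly which delays and horizons allow the phenomenon. With two delays $\tau_1,\tau_2$ and horizon $T$, it can occur if and only if $\tau_1/\tau_2$ is irrational and $T\ge\tau_1+\tau_2$, and then it occurs already in the plane. Finally, over set theory with dependent choice, the Euclidean form of the principle is equivalent to the compactness of $\{0,1\}^{\mathbb R}$.**

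## I. Preliminary definitions

We begin with the definitions needed to state the maximum principle of Sussmann [1]. Our main result, Theorem 6.1, comes after the tools for its proof, and Example 7.1 shows the phenomenon in its simplest form.

In [1] the adjoint equation gives way to an integrated inclusion, whose solutions can be discontinuous and unbounded. We ask whether they can at least be chosen measurable. The later principles for delayed controls [3] and with bracket conditions [4] assume Lipschitz dynamics and use absolutely continuous adjoint vectors. We know of no earlier control problem whose adjoint vectors are all nonmeasurable.

The closest results concern Bayesian games. Simon [5] used an ergodic action to build a game with only nonmeasurable equilibria, and Hellman and Levy [6] tied measurable equilibria to the smoothness of an equivalence relation. Our obstruction is of that kind. The main task is to make it appear at a true minimizer of an almost Lipschitz system.

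We write $\mathbb R^n$ for columns, $\mathbb R_n$ for rows, $\mathbb I$ for identity maps, $\mathbf i$ for the imaginary unit, and $|Y|$ for the Lebesgue measure of a set $Y$. The time set is $[0,T]$, the state space is Euclidean, and the reference trajectory is identically zero. The Axiom of Choice is assumed, except where Section VII says otherwise.

**Generalized differential quotients.** A set-valued map $\Xi$ between metric spaces is *Cellina continuously approximable* (CCA) if, over each compact set, its graph is compact and there is a sequence of continuous maps whose graphs eventually lie in any given neighborhood of that graph.

A nonempty compact set $\Lambda$ of matrices is a *generalized differential quotient* (GDQ) of a set-valued map $F$ at $(0,0)$ along a set $X$ if the following holds. For each $\delta>0$ there is a CCA map $\Xi$, from a neighborhood of $0$ in $X$ to the closed $\delta$-neighborhood of $\Lambda$, with $\Xi(x)x\subseteq F(x)$. When $X$ is not mentioned, it is the whole space.

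A continuous map that is differentiable at $0$ has its differential as a GDQ, and GDQs of single-valued maps obey the chain rule (cf. [1, Theorems 2.4 and 2.5], [2]). It is immediate from the definition that one may enlarge $\Lambda$ to a bigger compact set, shrink $X$, or take the product with an identity map.

**Flows and selections.** A *flow* is a family of set-valued maps $\Phi_{t,s}$ of $\mathbb R^n$, $s\le t$, with $\Phi_{t,t}=\mathbb I$, $\Phi_{t,s}\circ\Phi_{s,r}=\Phi_{t,r}$ and $0\in\Phi_{t,s}(0)$. A *GDQ of the flow* is a family $g$ of GDQs $g_{t,s}$ of these maps with $g_{t,t}=\{\mathbb I\}$ and $g_{t,s}g_{s,r}=g_{t,r}$. It is *Borel* if $\{(t,s,L):L\in g_{t,s}\}$ is a Borel set.

A *compatible selection over* $D\subseteq[0,T]$ is a choice of $\ell_{t,s}\in g_{t,s}$, for $s\le t$ in $D$, with $\ell_{t,s}\ell_{s,r}=\ell_{t,r}$. By default $D=[0,T]$.

**Variations.** An *infinitesimal variation* is a triple $V=([\alpha,\beta],Q,\gamma)$. The interval is its *carrier*. The set $Q\subseteq\mathbb R^d$ is compact and convex, has interior points, and contains $0$. Finally, $\gamma$ is a compact set of pairs $(P,L)\in\mathbb R^{n\times d}\times\mathbb R^{n\times n}$ whose second projection is $g_{\beta,\alpha}$.

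Given $V_1,\dots,V_N$, consider all the linear maps
$$(q_1,\dots,q_N,h)\mapsto \ell_{T,0}h+\sum_j\ell_{T,\beta_j}P_jq_j, \tag{1}$$
where $\ell$ is a compatible selection and $(P_j,\ell_{\beta_j,\alpha_j})\in\gamma_j$. (In [1] this set is formed in two steps. Lemma 2.1(b) below shows that the outcome is the same.)

Let $R$ be a set-valued map of $\mathbb R^n$. A set $\mathcal V$ of infinitesimal variations is *$R$-compatible* if, for each finite subset, the maps (1) form a GDQ along $Q_1\times\dots\times Q_N\times\mathbb R^n$ of some $v$ with $v(0,x)=\Phi_{T,0}(x)$ and $v(q,x)\subseteq R(x)$.

Let $W_{t,s}$ be the set of $(L,p)\in g_{t,s}\times\mathbb R_n$ with the following property: for each $([s,t],Q,\gamma)\in\mathcal V$ there is a $P$ such that $(P,L)\in\gamma$ and $pPq\le0$ for all $q\in Q$. This set is closed.

**The maximum principle.** A convex cone is a *Boltyanskii cone* to a set $S$ at $0$ if a neighborhood of its vertex is sent into $S$ by a continuous map $c\mapsto c+o(|c|)$. The closure of the union of an increasing sequence of such cones is a *limiting approximating cone*.

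*Theorem 1.1 (Sussmann [1, Theorem 6.1]):* Let $g$ be a GDQ of a flow, and let $\mathcal V$ be $R$-compatible. Let $S\subseteq\mathbb R^n\times\mathbb R^n$ meet the graph of $R$ exactly at the origin, and have there a limiting approximating cone $C$ that is not a subspace. Then there is a *multiplier*, that is, a compatible selection $\ell$ and a covector $\bar\pi\ne0$ such that $\pi(t)=\bar\pi\ell_{T,t}$ satisfies
$$\pi(T)\tilde h\ge\pi(0)h\ \text{ for }(h,\tilde h)\in C,\qquad (\ell_{t,s},\pi(t))\in W_{t,s}\ \text{ for }s\le t. \tag{2}$$
■

## II. Borel multipliers

Once a selection is fixed on a countable dense set, the remaining times can be treated independently.

*Lemma 2.1:* (a) Let $D$ be a countable dense subset of $[0,T]$ containing $0$ and $T$, and let $\ell$ be a compatible selection over $D$. Suppose that an extension of $\ell$ to $D\cup\{t\}$ is given for each $t\notin D$. Then exactly one compatible selection over $[0,T]$ extends them all.

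(b) Every compatible selection over a finite set extends to $[0,T]$.

*Proof:* (a) For $s<t$ we must put $\ell_{t,s}=\ell_{t,d}\ell_{d,s}$, where $d\in D$ and $s<d<t$. This matrix lies in $g_{t,s}$. It does not depend on $d$, since for $d<d'$ both expressions equal $\ell_{t,d'}\ell_{d',d}\ell_{d,s}$. If $r<d<s<d'<t$ with $d,d'\in D$, then
$$\ell_{t,s}\ell_{s,r}=\ell_{t,d'}\ell_{d',s}\ell_{s,d}\ell_{d,r}=\ell_{t,d'}\ell_{d',d}\ell_{d,r}=\ell_{t,r}.$$

(b) A selection over a finite set amounts to an arbitrary choice of matrices for consecutive times. The identity $g_{t,s}g_{s,r}=g_{t,r}$ therefore lets us add one more time. Repeating this, we reach a set $D$ as in (a).

For $t\notin D$, an extension to $D\cup\{t\}$ is a point of a countable product of compact sets, subject to closed conditions. Any finitely many of these can be met, so the extensions form a nonempty compact set. Take its lexicographically least point and apply (a). ■

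*Theorem 2.2:* In Theorem 1.1, assume that $\{(t,s,L,p):(L,p)\in W_{t,s}\}$ is Borel. Assume also that there are a countable set $D_0$ and a Borel equivalence relation on $[0,T]$ with finite classes, such that every carrier has equivalent endpoints or an endpoint in $D_0$. Then there is a multiplier for which $\pi$ is Borel.

*Proof:* We use the Arsenin–Kunugui theorem [10, Theorem 18.18]: a Borel subset of a product of Polish spaces with $\sigma$-compact sections has a Borel projection and a Borel uniformization.

Take any multiplier $(\ell^*,\bar\pi)$. Let $D\supseteq D_0\cup\{0,T\}$ be a countable dense union of classes. For a class $c$ disjoint from $D$, let $Z_c$ be the set of compatible selections $\ell$ over $D\cup c$ that agree with $\ell^*$ over $D$ and satisfy
$$(\ell_{t,s},\bar\pi\ell_{T,t})\in W_{t,s}\quad\text{for all }s\le t\text{ in }D\cup c.$$
This set is compact, and it contains the restriction of $\ell^*$.

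The classes with $m$ elements, written as increasing tuples, form a Borel subset of $\mathbb R^m$. For these classes, an enumeration of $D$ places all the $Z_c$ in one countable power of $\mathbb R^{n\times n}$. The relation $\ell\in Z_c$ is a countable conjunction of Borel conditions. Hence we can choose a member of $Z_c$ as a Borel function of $c$.

By Lemma 2.1(a), these choices combine into a compatible selection $\ell$, and $\bar\pi\ell_{T,t}$ is Borel in $t$. Conditions (2) hold by construction, except possibly for inequivalent $s,t\notin D$. But such times are not the endpoints of a carrier, so $W_{t,s}=g_{t,s}\times\mathbb R_n$ for them. ■

For Borel data, then, nonmeasurability is never forced by variations carried by single points, even together with countably many others.

## III. Problems with delayed controls

Fix delays $\tau_1,\dots,\tau_k\in(0,T)$, and put $I_i=[0,T-\tau_i)$. A *modulus* is a continuous, concave, increasing function $\mu$ on $[0,\infty)$ with $\mu(0)=0$, $\mu(r)\ge r$ and $\int_0^1dr/\mu(r)=\infty$.

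*Definition 3.1:* A *delay problem* asks to minimize
$$J=\varphi(x(0),x(T))+\sum_i\int_{I_i}f_i^0(t,u_i(t))\,dt$$
over all initial points and all bounded measurable $u_i:I_i\to\mathbb R^m$, where
$$\dot x(t)=f(t,x(t))+\sum_i\Big(B_i(t)u_i(t)+\tilde B_i(t-\tau_i)u_i(t-\tau_i)\Big).$$
A term is omitted when the argument of $u_i$ is outside $I_i$. The data are continuous on the closures of their domains, $\varphi$ is of class $C^1$, and $f(t,0)=0$, $f_i^0(t,0)=0$. The drift *has modulus $\mu$*, in the sense that $|f(t,x)-f(t,y)|\le K\mu(|x-y|)$ for some constant $K$. ■

By Osgood's theorem, solutions are unique in both time directions and depend continuously on initial data and on controls in $L^1$. They are global, since $f$ grows at most linearly. The *reference flow* is the flow $\Phi$ of $f$.

An *adjoint vector* for a GDQ $g$ of $\Phi$ is a map $\pi:[0,T]\to\mathbb R_n$ such that
$$\pi(s)\in\pi(t)g_{t,s}\quad\text{for }s\le t, \tag{3}$$
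$$(\pi(0),-\pi(T))=\nabla\varphi(0,0), \tag{4}$$
$$\big(\pi(t)B_i(t)+\pi(t+\tau_i)\tilde B_i(t)\big)v\le f_i^0(t,v)\quad\text{for }t\in I_i,\ v\in\mathbb R^m. \tag{5}$$
These are the integrated adjoint inclusion of [1], the transversality condition, and the usual maximum condition for delayed controls.

*Proposition 3.2:* If the zero process is optimal, then every GDQ of the reference flow has an adjoint vector.

*Proof:* Adjoin the running cost as a last state coordinate. The reference flow becomes $\Phi\times\mathbb I$, and the matrices $L\oplus1$, $L\in g_{t,s}$, form a GDQ of it. Let $R$ be the reachability relation from time $0$ to time $T$.

To each triple $(i,t,v)$ with $t\in I_i$ we attach the variation with carrier $[t,t+\tau_i]$, parameter set $[0,1]$, and pairs
$$\Big(\big(LB_i(t)v+\tilde B_i(t)v,\ f_i^0(t,v)\big),\ L\oplus1\Big),\qquad L\in g_{t+\tau_i,t}.$$
We claim that these variations are $R$-compatible.

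Take triples $(i_j,t_j,v_j)$, $1\le j\le N$, and a small $q\ge0$. Put $s_j=q_1+\dots+q_j$. Let $u_{i_j}=v_j$ on $[t_j+s_{j-1},t_j+s_j)$, and let the controls vanish otherwise. These intervals are disjoint. If $b_1<\dots<b_p$ are the distinct times among the $t_j$ and $t_j+\tau_{i_j}$, then the controls act only during the intervals $[b_r,b_r+s_N]$.

Define $\Psi_r(q,x)$ by following the controlled equation from $x$ across the $r$-th interval and then returning to time $b_r$ along the reference flow. This map is continuous. Since the data are continuous and $f(t,0)=0$,
$$\Psi_r(q,x)=x+P_rq+o(|q|)\quad\text{as }(q,x)\to0.$$
Here the $j$-th column of $P_r$ is $(B_{i_j}(t_j)v_j,f^0_{i_j}(t_j,v_j))$ if $b_r=t_j$, is $(\tilde B_{i_j}(t_j)v_j,0)$ if $b_r=t_j+\tau_{i_j}$, and is zero otherwise. The formula $\Psi_r(q^+,x)+P_r(q-q^+)$ extends $\Psi_r$ to all small $q$, with the same expansion.

The endpoint map is the alternating composite of the $\Psi_r$ and the reference flow maps between the times $0,b_1,\dots,b_p,T$. Apply the chain rule, carrying $q$ along unchanged. By Lemma 2.1(b), the resulting GDQ is the set of maps (1). This proves the claim.

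Now let
$$S=\{((x,0),(y,y^0)):\ y^0+\varphi(x,y)\le\varphi(0,0)-|x|^2-|y|^2\}.$$
By optimality, $S$ meets the graph of $R$ only at the origin. It has the Boltyanskii cone
$$C=\{((h,0),(\tilde h,\tilde h^0)):\ \tilde h^0+\nabla\varphi(0,0)(h,\tilde h)\le0\}.$$
Theorem 1.1 gives a covector $(\pi(t),-\pi^0)$ with $\pi^0\ge0$ and $(\pi(0),-\pi(T))=\pi^0\nabla\varphi(0,0)$. It is nonzero at $T$, so $\pi^0>0$. Normalizing $\pi^0=1$ gives (3)–(5). ■

## IV. Linked times

For $s,t\in[0,T)$, write $s\sim t$ if one can go from $s$ to $t$ by finitely many steps $\pm\tau_i$ without leaving $[0,T)$. This is a Borel equivalence relation, and its classes are the *link classes*. The first lemma is the mechanism behind the periodicity theorem of Fine and Wilf [7].

*Lemma 4.1:* For $k=2$, an infinite link class exists if and only if $\tau_1/\tau_2$ is irrational and $T\ge\tau_1+\tau_2$.

*Proof:* If the ratio is rational, the delays generate a discrete group and all classes are finite. Otherwise, regard $[0,\tau_1+\tau_2)$ as a circle, with the irrational rotation
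$$\vartheta(t)=t+\tau_1\ \text{ for }t<\tau_2,\qquad\vartheta(t)=t-\tau_2\ \text{ for }t\ge\tau_2.$$
The steps within this interval are exactly those between $t$ and $\vartheta(t)$. If $T\ge\tau_1+\tau_2$, each orbit lies in one class. If $T<\tau_1+\tau_2$, each orbit leaves $[0,T)$ both forward and backward, so all classes are finite. ■

*Lemma 4.2:* Suppose that some link class is infinite. Then there is a $c_0>0$ with the following property. For each $\varepsilon>0$ there are a Borel set $Y$ with $|Y|\ge c_0$ and a Borel involution $\kappa$ of $Y$ such that
$$\kappa(t)\sim t,\qquad 0<|\kappa(t)-t|<\varepsilon,$$
and $\kappa(t)-t$ takes finitely many values. In particular, $\kappa$ preserves measure.

*Proof:* Let $E$ be the union of the infinite classes. We first show that $|E|>0$, by the easy part of Imanishi's argument (cf. [8]).

Cut $[0,T)$ into cells $[a,b)$ at the points $0$, $\tau_i$, $T-\tau_i$. The steps allowed at a point depend only on its cell. Hence a finite class remains a class under any translation that keeps each of its points in the same cell.

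Slide such a class to the left until it contains a cut point. Only finitely many classes contain a cut point, and each finite one can slide to the right over a half-open interval of displacements. So the union of all finite classes is a finite union of intervals $[a,b)$. The same is then true of its nonempty complement $E$. Put $c_0=|E|/2$.

We build $\kappa$ by the standard greedy matching. Let $\Gamma$ be the group generated by the delays. List all pairs $(\delta,I)$, where $\delta\in\Gamma\cap(0,\varepsilon)$ and $I$ is an interval with rational endpoints and length less than $\delta$. At the stage $(\delta,I)$, match $t$ with $t+\delta$ whenever $t\in I\cap E$, $t\sim t+\delta$, and both points are still unmatched.

Let $Z\subseteq E$ be the set of points that are never matched. Distinct linked points of $Z$ are at least $\varepsilon$ apart. Writing $[t]$ for the class of $t$, translation invariance gives
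$$\int_Z\#[t]\,dt=\sum_{\delta\in\Gamma}|\{t\in Z:t\sim t+\delta\}|=\int_0^T\#([s]\cap Z)\,ds\le T(1+T/\varepsilon).$$
Since $\#[t]=\infty$ on $Z$, we get $|Z|=0$. After finitely many stages, the matched set therefore has measure at least $c_0$. ■

## V. Slowly twisting flows

We now construct a drift that is nearly linear at each scale, with a linear part that changes slowly as the scale shrinks.

*Proposition 5.1:* Let $G$ be a closed subgroup of $SO(n)$, and let $M:[0,T]\times[0,\infty)\to G$ be smooth. Suppose that, as $\sigma\to\infty$,
$$M(T,\sigma)M(0,\sigma)^{-1}\to H_0,\qquad M(t+\tau_i,\sigma)M(t,\sigma)^{-1}\to H_i(t), \tag{6}$$
uniformly for $0\le t\le T-\tau_i$. Let $\mu$ be a modulus with $\mu(r)/r\to\infty$ as $r\to0$, and let $e$ be a unit covector.

Then there are a drift $f$ with modulus $\mu$, smooth for $x\ne0$, and a strictly convex $\psi\in C^1(\mathbb R^n)$, such that the delay problem with
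$$B_i=\mathbb I,\quad\tilde B_i=-H_i,\quad f_i^0(t,v)=\psi(v),\quad\varphi(x,y)=e(y-H_0x)+\psi(x)$$
has the following properties.

(a) The zero process is the unique minimizer.

(b) The reference flow has the Borel GDQ given by $g_{t,s}=G$ for $s<t$.

(c) Every adjoint vector, for every GDQ, satisfies
$$\pi(t)\neq0\ \text{ on }[0,T],\qquad\pi(t)=\pi(t+\tau_i)H_i(t)\ \text{ on }I_i. \tag{7}$$
If (3) is required only for $s=0$ and almost every $t$, and (5) only for almost every $t$, then (7) holds almost everywhere.

*Proof:* **The drift.** The matrix $A=(\partial_tM)M^{-1}$ is skew-symmetric. Let $K_j\ge1$ bound $\|A\|$ and $\|\partial_\sigma A\|$ for $\sigma\le j+1$. Choose $1=r_0>r_1>\cdots\to0$ such that, for $j\ge1$,
$$\mu(r_j)/r_j\ge K_j,\qquad\log(r_j/r_{j+1})>jK_j.$$
There is a smooth nonincreasing function $\sigma(r)$ that vanishes for $r\ge1$, equals $j$ at $r_j$, and satisfies $r|\sigma'(r)|\le1/(jK_j)$ on $[r_{j+1},r_j]$ for $j\ge1$. Put
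$$a(t,r)=A(t,\sigma(r)),\qquad f(t,x)=a(t,|x|)x,\qquad f(t,0)=0.$$
The quotient $\mu(r)/r$ is nonincreasing and at least $1$. Hence $\|a(t,r)\|\le K_0\mu(r)/r$. Moreover,
$$\eta_0(\rho)=\sup\{r\|\partial_ra(t,r)\|:\ 0<r\le\rho,\ 0\le t\le T\}$$
is bounded and tends to $0$ with $\rho$.

It follows that $|f|\le K_0\mu(|x|)$, so $f$ is continuous, and that $\|D_xf\|\le K'\mu(|x|)/|x|$ for some $K'$. Let $d=|x-y|$. If $|x|\ge2d$, the derivative bound along the segment gives $|f(t,x)-f(t,y)|\le K'\mu(d)$. If $|x|<2d$, the bound on $f$ gives at most $2K_0\mu(3d)\le6K_0\mu(d)$. So $f$ has modulus $\mu$.

**The GDQ.** The reference flow preserves $|x|$, so
$$\Phi_{t,s}(x)=M(t,\sigma(|x|))\,M(s,\sigma(|x|))^{-1}x. \tag{8}$$
Let $\Xi(x)$ be the matrix in (8) for $x\ne0$, and let $\Xi(0)=G$. This map is CCA: replacing $|x|$ by $\max(|x|,1/j)$ gives continuous approximations. Since $GG=G$, this proves (b).

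**Optimality.** Consider a nonzero process, and put
$$\rho=|x(0)|+2\sum_i\|u_i\|_{L^1}.$$
As $f(t,x)$ is orthogonal to $x$, we have $|x(t)|\le\rho$ throughout. For $0<|x|\le\rho$,
$$|f(t,x)-a(t,\rho)x|\le\eta_0(\rho)\,|x|\log(\rho/|x|)\le\eta_0(\rho)\,\rho.$$
Write $M(t)=M(t,\sigma(\rho))$. Differentiating $M(t)^{-1}x(t)$ and integrating, we obtain
$$\begin{aligned}M(T)^{-1}x(T)-M(0)^{-1}x(0)={}&\int_0^TM(t)^{-1}\big(f(t,x)-a(t,\rho)x\big)\,dt\\&+\sum_i\int_{I_i}\big(M(t)^{-1}-M(t+\tau_i)^{-1}H_i(t)\big)u_i(t)\,dt.\end{aligned}$$
By (6), it follows that $|x(T)-H_0x(0)|=o(\rho)$ as $\rho\to0$, uniformly over all processes. This quantity also never exceeds $2\rho$. So there is a continuous, strictly increasing $\eta$ with $\eta(0)=0$ such that every process satisfies
$$|x(T)-H_0x(0)|\le\rho\,\eta(\rho).$$

Put $\lambda=1+2kT$ and $\psi(v)=8\int_0^{|v|}\eta(2\lambda r)\,dr$. This function is strictly convex and of class $C^1$, with $\psi(v)=o(|v|)$ at $0$. It satisfies $\psi(v)\ge8\eta(\rho)\big(|v|-\rho/(2\lambda)\big)$. Therefore
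$$\psi(x(0))+2\sum_i\int_{I_i}\psi(u_i)\,dt\ge8\eta(\rho)\,(\rho-\rho/2)=4\rho\,\eta(\rho).$$
The terms of $J$ that contain $\psi$ add up to at least half of the left side. Hence $J\ge\rho\,\eta(\rho)>0$, which proves (a).

**The adjoint vectors.** By (4), $\pi(0)=-eH_0\ne0$. By (3), $\pi(0)$ is the product of $\pi(t)$ and some matrix, so $\pi(t)\ne0$. Condition (5) reads
$$\big(\pi(t)-\pi(t+\tau_i)H_i(t)\big)v\le\psi(v)=o(|v|),$$
so the covector on the left vanishes. This proves (c). ■

The proof of (c) uses nothing about the sets $g_{t,s}$ except that they consist of matrices. The conclusion therefore survives convexification, and indeed any other notion of generalized Jacobian.

## VI. The main theorem

*Theorem 6.1:* Fix a horizon $T$ and delays $\tau_1,\dots,\tau_k\in(0,T)$.

(i) Suppose that all link classes are finite. Then, in every delay problem whose zero process is optimal, every Borel GDQ of the reference flow has a Borel adjoint vector.

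(ii) Suppose that some link class is infinite, and let $\mu$ be a modulus with $\mu(r)/r\to\infty$ as $r\to0$. Then there is a delay problem in $\mathbb R^2$ such that:

- the drift has modulus $\mu$ and is smooth for $x\ne0$, and the cost functions are convex and of class $C^1$;
- the zero process is the unique minimizer;
- the reference flow has a Borel GDQ, so that adjoint vectors exist;
- no adjoint vector, for any GDQ, is Lebesgue measurable.

The last assertion remains true if (3) is required only for $s=0$ and almost every $t$, and (5) only for almost every $t$.

For $k=2$, case (ii) occurs exactly when $\tau_1/\tau_2$ is irrational and $T\ge\tau_1+\tau_2$.

*Proof:* (i) In the proof of Proposition 3.2, use Theorem 2.2 in place of Theorem 1.1. The equivalence relation is $\sim$, with $\{T\}$ as an extra class. Every carrier has linked endpoints. The sets $W_{t,s}$ have a Borel graph because, by continuity, only rational vectors $v$ need be considered.

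(ii) Identify $\mathbb R^2$ with $\mathbb C$, and let $G$ be the unit circle. We build $M$ from a lacunary series, in the manner of Furstenberg's skew products [9].

**Construction of the series.** We define inductively real trigonometric functions $\theta_j$, finite sets $\Delta_j\subset\mathbb R$, and involutions $\kappa_j:Y_j\to Y_j$. Start with $\Delta_1=\{T,\tau_1,\dots,\tau_k\}$. Given $\Delta_j$ and $\theta_1,\dots,\theta_{j-1}$, let
$$\Omega=\{\omega\in\mathbb R:\ |e^{\mathbf i\omega\delta}-1|\le2^{-j}\text{ for all }\delta\in\Delta_j\}.$$
Every real number is within some fixed distance $l>0$ of $\Omega$. Indeed, the curve $\omega\mapsto(e^{\mathbf i\omega\delta})_{\delta\in\Delta_j}$ has a finite $2^{-j}$-net, and subtracting the parameter of a nearby net point brings any $\omega$ into $\Omega$.

Choose a positive $\varepsilon\le\min(1/j,1/(4l))$ so small that $\theta_1+\dots+\theta_{j-1}$ oscillates by at most $2^{-j}$ on intervals of length $\varepsilon$. Let $Y_j,\kappa_j$ be given by Lemma 4.2, and put $\delta_j(t)=\kappa_j(t)-t$.

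For $\delta\ne0$, the mean value of $1-\cos\omega\delta$ over $\omega\in\mathbb R$ is $1$. So some real $\omega$ satisfies
$$\int_{Y_j}(1-\cos\omega\delta_j(t))\,dt\ge\tfrac34|Y_j|.$$
Moving $\omega$ into $\Omega$ changes the integrand by at most $l\varepsilon\le1/4$. For the new $\omega$ we have
$$\int_{Y_j}|e^{\mathbf i\omega\kappa_j(t)}-e^{\mathbf i\omega t}|^2dt\ge|Y_j|\ge c_0.$$
One of the functions $\cos\omega t$, $\sin\omega t$ contributes at least half of this integral. Call it $\theta_j$. Then
$$\int_{Y_j}|\theta_j\circ\kappa_j-\theta_j|^2dt\ge\frac{c_0}2,\qquad|\theta_j(t+\delta)-\theta_j(t)|\le2^{-j}\ \text{ for }\delta\in\Delta_j. \tag{9}$$
Finally, put $\Delta_{j+1}=\Delta_j\cup\delta_j(Y_j)$.

**The control problem.** By (9), the series
$$h(t',t)=\sum_j\big(\theta_j(t')-\theta_j(t)\big)$$
converges uniformly for $t'-t\in\Delta_1$. By telescoping, it converges whenever $t'\sim t$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put
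$$M(t,\sigma)=\exp\Big(\mathbf i\sum_j\chi(\sigma-j)\,\theta_j(t)\Big).$$
Then (6) holds with $H_0=e^{\mathbf ih(T,0)}$ and $H_i(t)=e^{\mathbf ih(t+\tau_i,t)}$. Take the problem supplied by Proposition 5.1. Only nonmeasurability remains to be proved.

**Nonmeasurability.** Suppose that $\pi$ is measurable and satisfies (7) almost everywhere. Define $p(t)\in\mathbb C$, with $|p(t)|=1$, by $\pi(t)v=|\pi(t)|\operatorname{Re}(\overline{p(t)}\,v)$. Then $p(t+\tau_i)=H_i(t)p(t)$ almost everywhere on $I_i$. The classes that meet a given null set have a null union. Hence, for almost every $t$,
$$p(t')=e^{\mathbf ih(t',t)}p(t)\quad\text{for all }t'\sim t.$$

In the series for $h(\kappa_j(t),t)$, the terms before the $j$-th contribute at most $2^{-j}$, by the choice of $\varepsilon$. The later terms contribute at most $2^{-j}$, by (9). Also $|\theta_j\circ\kappa_j-\theta_j|\le2$, and $|e^{\mathbf is}-1|\ge|s|/2$ for $|s|\le2$. Therefore
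$$\liminf_{j\to\infty}\int_{Y_j}|p\circ\kappa_j-p|^2dt\ge c_0/8.$$

On the other hand, $\kappa_j$ preserves measure and moves points by less than $1/j$. So these integrals tend to zero for every continuous function in place of $p$, and by density for every function in $L^2$. This contradiction proves (ii). The statement about two delays is Lemma 4.1. ■

Neither the regularity of the drift nor the dimension in (ii) can be improved. Part (a) below is known in substance (cf. [2], [3]).

*Proposition 6.2:* Let the zero process of a delay problem be optimal.

(a) If $f$ is Lipschitz in $x$, then some GDQ has a Lipschitz adjoint vector.

(b) If $n=1$ and the reference flow has a Borel GDQ, then some GDQ has a Borel adjoint vector.

*Proof:* (a) Let $K$ be the Lipschitz constant. Let $g_{t,s}$ consist of the transition matrices over $[s,t]$ of all equations $\dot y=A(r)y$ with $A$ measurable and $\|A\|\le K$. These sets are compact and satisfy the composition law.

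For $x\ne0$, the choice $A(r)=f(r,x(r))x(r)^\top/|x(r)|^2$, where $x(r)=\Phi_{r,s}(x)$, gives a matrix $\Xi(x)\in g_{t,s}$ with $\Xi(x)x=\Phi_{t,s}(x)$. Put $\Xi(0)=g_{t,s}$. Replacing the denominator by $\max(|x(r)|^2,1/j)$ shows that $\Xi$ is CCA. So $g$ is a GDQ, and every solution of (3) is Lipschitz. Apply Proposition 3.2.

(b) The flow maps are increasing, so $\Xi(x)x\subseteq\Phi_{t,s}(x)$ implies $|\Xi(x)|x\subseteq\Phi_{t,s}(x)$. We may thus replace each $g_{t,s}$ by the set of absolute values of its elements. The numbers $m_{t,s}=\max g_{t,s}$ are Borel in $(t,s)$ and satisfy $m_{t,s}m_{s,r}=m_{t,r}$.

For any compatible selection, $\ell_{T,t}/m_{T,t}$ is then nondecreasing in $t$, with the convention $0/0=0$. So the adjoint vector $\pi(T)\ell_{T,t}$ of Proposition 3.2 is Borel. ■

## VII. An explicit example and the Axiom of Choice

In four dimensions, the control coefficients can be taken constant.

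*Example 7.1:* Let $T=3$, $\tau_1=1$, $\tau_2=\sqrt2$. Identify $\mathbb R^4$ with the quaternions, and let $G$ be the group of unit quaternions, acting on the left. By Kronecker's theorem there are $\omega_j$, $j\ge0$, with $e^{\mathbf i\omega_j}\to-1$ and $e^{\mathbf i\sqrt2\,\omega_j}\to-1$.

Let $c_j=1$ for even $j$ and $c_j=\mathbf j$ for odd $j$. Take smooth real functions $a_j$, supported in $(j-1,j+1)$, with $\sum a_j^2=1$ on $[0,\infty)$. Put
$$M(t,\sigma)=\sum_ja_j(\sigma)\,e^{\mathbf i\omega_jt}c_j.$$
At most two terms are nonzero, and they are orthogonal, so $M\in G$. Condition (6) holds with $H_0=H_1=H_2=-\mathbb I$. Proposition 5.1 therefore gives a system
$$\dot x(t)=f(t,x(t))+u_1(t)+u_1(t-1)+u_2(t)+u_2(t-\sqrt2)$$
for which zero is the unique minimizer of
$$x^1(0)+x^1(3)+\psi(x(0))+\int_0^2\psi(u_1)\,dt+\int_0^{3-\sqrt2}\psi(u_2)\,dt.$$
Every adjoint vector is nowhere zero and satisfies
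$$\pi(t+1)=-\pi(t)\ \text{ on }I_1,\qquad\pi(t+\sqrt2)=-\pi(t)\ \text{ on }I_2. \tag{10}$$

Let $Y$ be the set of $t\in[0,1+\sqrt2)$ at which the first nonzero coordinate of $\pi(t)$ is positive. The rotation $\vartheta$ of Lemma 4.1 exchanges $Y$ with its complement, so $Y$ is invariant under the irrational rotation $\vartheta^2$. A measurable invariant set is null or conull, and an invariant set with the Baire property is meager or comeager. Neither alternative allows $Y$ to be a rotate of its complement. So $\pi$ is neither Lebesgue measurable nor Baire measurable. ■

The example also says something about equations without delay. By (8), the flow maps of $f$ over intervals of length $1$ or $\sqrt2$ are classically differentiable at $0$, with differential $-\mathbb I$. Thus (10) is the ordinary integrated adjoint equation on these intervals, and that equation has no nowhere vanishing measurable solution.

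Let ZF+DC denote Zermelo–Fraenkel set theory with dependent choice. Shelah [11] proved that, if ZF is consistent, then so is ZF+DC together with the statement that all sets of reals have the Baire property. The construction of Example 7.1 and the proof of optimality need only ZF+DC. In Shelah's model, therefore, this minimizer has no adjoint vector at all. We can say exactly how much choice the general principle needs.

*Theorem 7.2:* Over ZF+DC, Theorem 1.1 is equivalent to the compactness of $\{0,1\}^{\mathbb R}$. In particular, it implies the existence of a free ultrafilter on $\mathbb N$.

*Proof:* **Compactness implies the principle.** Using binary expansions and a bijection $\mathbb R\times\mathbb N\to\mathbb R$, we find that $[0,1]^{\mathbb R}$ is compact. So the pairs $(\ell,\bar\pi)$ with $|\bar\pi|=1$ form a compact space. The transversality condition in (2) and the condition imposed by each $V\in\mathcal V$ are closed. It thus suffices to treat finite $\mathcal V$.

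That case is the separation theorem [1, Theorem 2.6], applied to $S$ and the map $(q,x)\mapsto\{x\}\times v(q,x)$. It gives a nonzero $(p,\bar\pi)$ and a map $L$ of the form (1) such that $\bar\pi\tilde h\ge ph$ on $C$, and $\bar\pi L(q,h)\le ph$ for all $h$ and all admissible $q$. Hence $p=\bar\pi\ell_{T,0}$ and $\bar\pi\ne0$, and (2) follows.

This step is available in ZF+DC. Lemma 2.1 uses only dependent choice. The GDQ and cone hypotheses are witnessed by countably many compact sets and continuous maps in Euclidean spaces. In terms of codes for these witnesses, the separation theorem asserts the existence of either a separating covector or a nonzero intersection point. That is a $\Pi^1_2$ statement, so Shoenfield's absoluteness theorem [12, Theorem 25.20] removes any further use of choice.

**The principle implies compactness.** A closed subset of $\{0,1\}^{\mathbb R}$ is defined by the clauses, that is, finite disjunctions of literals, that hold on it. So we must satisfy an arbitrary finitely satisfiable set of clauses whose variables are indexed by $\mathbb R$. With the usual auxiliary variables, we may assume that each clause has three literals.

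Let every variable take values in $\{1,2,3\}$, with $1$ meaning "false" and the other values "true." Give each clause one further variable, which points to a true literal of that clause. All the variables can be explicitly indexed by a subset of $(0,T)$. We obtain a finitely satisfiable family of constraints of the form
$$\text{not }(y_s=a\text{ and }y_t=b),\qquad s<t. \tag{11}$$

Let $e_1,e_2,e_3$ be the standard basis of $\mathbb R_3$, and let $G$ be the group of cyclic permutation matrices. Take the identity flow on $\mathbb R^3$, with $g_{t,s}=G$ for $s<t$. Put
$$R(x)=\{y:y^1=x^1\},\qquad S=\{0\}\times\{y:y^1\ge|y|^2\},\qquad C=\{0\}\times\{y:y^1\ge0\}.$$
The separation and cone hypotheses hold. After normalization, a multiplier has $\bar\pi=e_1$. So $\pi(t)=e_{y_t}$ defines an assignment $y$.

To the constraint (11) attach the variation with carrier $[s,t]$, parameter set $[0,1]$, and pairs $(P_L,L)$ for $L\in G$. Here $P_L=e_b^\top$ if $e_bL=e_a$, and $P_L=0$ otherwise. Then $\pi(t)P_{\ell_{t,s}}$ equals $0$ when (11) holds and $1$ when it fails.

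Given finitely many constraints, take an assignment that satisfies them. Choose $M_t\in G$ with $e_1M_t=e_{y_t}$ at the times involved, and $M_t=\mathbb I$ at all other times. For $\ell_{t,s}=M_t^{-1}M_s$, the linear map (1) is the identity at $q=0$ and takes its values in $R(h)$. It can thus serve as $v$, and the variations are $R$-compatible. Theorem 1.1 now gives an assignment that satisfies all the constraints.

Finally, being a free ultrafilter is a finitely satisfiable family of closed conditions on a point of $\{0,1\}^{\mathcal P(\mathbb N)}$. ■

## VIII. Concluding remarks

The cost $\psi$ in our examples is only of class $C^1$, and we do not know whether a quadratic cost can be used for all the delays covered by Theorem 6.1(ii). The proof of Theorem 7.2 uses a deliberately oversized GDQ, whereas Theorem 6.1(ii) and Example 7.1 apply to all GDQs. We have not determined the exact amount of choice needed for delay problems alone. It would also be of interest to find a measurable substitute for the adjoint vector, such as a Borel family of joint distributions for its values at finitely many times.
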